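# Clock Resolution and Memory in Worst-Case Control with Unobserved Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information state reduces the worst-case discounted control of a partially observed system to a time-invariant dynamic program. When costs are unobserved, the resulting control law also reads the cumulative discount $\gamma^t$, which is an exact clock. We determine how far this dependence can be reduced. We consider finite action sets, costs in $[0,1]$, and deterministic controllers that read the information state, have $N$ internal modes, and know only which of $K$ fixed intervals contains the current time. Let $H=1/(1-\gamma)$. We first construct such a controller with performance loss $O(H(K^{-1/2}+N^{-1}))$, whatever the size of the information state. We then prove a matching lower bound for $KN\le H/1200$, using a finite system, dependent on $\gamma$ and $N$, in which one bit is hidden. To guarantee a loss of $\epsilon H$ for all systems and discount factors, order $\epsilon^{-2}$ intervals and order $\epsilon^{-1}$ modes are therefore necessary and sufficient.

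## I. Introduction

Safety-critical systems must often operate for long periods with incomplete measurements and without a reliable probabilistic model. Their costs, such as wear or undetected damage, may also be invisible to the controller. The *non-stochastic formulation* treats such problems by minimizing the largest cost consistent with a set of disturbances. Dave, Faros, Venkatesh and Malikopoulos [1] developed information states for this formulation over an infinite horizon, continuing work on set-valued statistics [2], finite-horizon additive costs [3] and stochastic information states [4].

Their theory has two cases. With *observable costs*, an optimal control law depends only on the information state $S_t$. With *unobserved costs*, the dynamic program (DP) acquires a second variable $z=\gamma^t$, and the optimal law is $\pi^*(S_t,\gamma^t)$. This law may differ at every time, even if the information state is finite. Following it exactly and then truncating gives a loss of $\epsilon H$ with about $H\ln(1/\epsilon)$ different laws, where $H=1/(1-\gamma)$. It is natural to ask whether $z$ can be dropped, or rounded to a grid whose size does not grow with $H$.

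Time dependence of this kind is familiar in discounted risk-sensitive and minimax control [5], [6]. The approximation in [7] uses exact time-dependent laws up to a cutoff and a stationary law afterwards, and its cutoff also grows with $H$. The closest lower bounds we know concern the size of the counter needed in finite-horizon stochastic games [8] and the complexity of one-clock priced timed games [9]. Other work bounds the memory needed alongside an exact clock in stochastic games [10], the loss of finite-memory stochastic controllers [11], and the size of deterministic approximations of discounted-sum automata [12]. To our knowledge, no earlier result gives matching bounds for a coarse clock combined with finite memory.

This paper makes three contributions, for finite action sets, costs in $[0,1]$ and deterministic controllers:

1. A clock with $K$ levels and a memory with $N$ modes achieve a loss of at most $H(11K^{-1/2}+2N^{-1})$, for every information state (Theorem 1).
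2. This bound is optimal up to an absolute constant whenever $KN\le H/1200$ (Theorem 2). A restriction $KN=O(H)$ is necessary (Remark 2).
3. Without additional modes, every law that resolves $z$ into at most $H/1200$ intervals loses a constant fraction of $H$ in a system with two actions (Corollary 1).

We have not optimized the constants.

Several ingredients are borrowed. Our controller acts as if it were at a nearby time chosen by a penalized minimization, in the spirit of extremal aiming [13]. Our example uses promised continuation costs, as in repeated games [14]. Its analysis uses pumping and cut-and-paste arguments from automata theory, and a quadratic capital identity familiar from game-theoretic probability [15].

Section II states the problem. Section III constructs the controller, Section IV proves the lower bound, and Section V concludes.

### A. Notation and Preliminaries

**1) Ranges:** As in [1], $[[X\,|\,y]]$ is the set of realizations of an uncertain variable $X$ that are consistent with $Y=y$. The supremum of the empty set is $-\infty$.

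**2) Discounting:** Throughout, $\gamma\in(0,1)$, $\delta:=1-\gamma$ and $H:=1/\delta$.

**3) Planar vectors:** For $x=(x^0,x^1)\in\mathbb R^2$, let $\|x\|$ be the maximum norm, $d(x):=x^1-x^0$, and $\langle x\rangle_p:=(1-p)x^0+px^1$. We write $\mathbf 1=(1,1)$. For all $p$ and $q$,
$$\langle x\rangle_q=\langle x\rangle_p+(q-p)\,d(x).\tag{1}$$

## II. Problem Formulation

We use the input-output model of [1]. At time $t\in\mathbb N=\{0,1,\dots\}$, an agent observes $Y_t$, selects $U_t\in\mathcal U$, and incurs a cost $C_t\in\mathcal C$. Both $C_t$ and $Y_{t+1}$ are functions of $U_{0:t}$ and of disturbances $W_{0:t}$, each of which ranges freely over a set $\mathcal W$. The observation $Y_0$ is a function of $W_0$.

A strategy $\boldsymbol g$ selects $U_t$ from the history $M_t=(Y_{0:t},U_{0:t-1})$. Its performance $\mathcal J(\boldsymbol g)$ is the supremum of $\sum_t\gamma^tC_t$ over the disturbances. With $\mathcal J^*:=\inf_{\boldsymbol g}\mathcal J(\boldsymbol g)$, the *loss* of $\boldsymbol g$ is $\mathcal J(\boldsymbol g)-\mathcal J^*$.

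**Assumption 1.** The set $\mathcal U$ is finite and $\mathcal C\subseteq[0,1]$.

Under Assumption 1, every loss is at most $H$. Let $A_t:=\sum_{i<t}\gamma^iC_i$ be the accrued cost, and let $\bar a(m_t):=\sup[[A_t\,|\,m_t]]$.

**Definition 1** ([1, Definition 3]). A variable $S_t=\sigma_t(M_t)$ with values in a fixed bounded set $\mathcal S$ is an *information state* if there is a time-invariant function $\rho$, with $\sup_{c,s'}\rho(c,s'\,|\,s,u)=0$ for all $(s,u)$, such that
$$\sup\{a:(a,c,s')\in[[A_t,C_t,S_{t+1}\,|\,m_t,u]]\}-\bar a(m_t)=\rho(c,s'\,|\,\sigma_t(m_t),u)\tag{2}$$
for all $t$, all feasible $m_t$, and all $u,c,s'$.

For $s\in\mathcal S$ and $z\in(0,1]$, consider the operator
$$[\mathcal T\Lambda](s,z):=\min_{u\in\mathcal U}\ \sup_{c,s'}\Big(c+\gamma\Lambda(s',\gamma z)+\frac{\rho(c,s'\,|\,s,u)}{z}\Big).\tag{3}$$
We use the following result [1, Theorem 1 and Appendices A, B]. The iterates $\mathcal T^n0$ converge to a fixed point $\Lambda$, and $\mathcal J^*=\sup_{y_0}\Lambda(\sigma_0(y_0),1)$. If $\pi^*(s,z)$ is a minimizer in (3) for this $\Lambda$, then $U_t=\pi^*(S_t,\gamma^t)$ is optimal.

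We now restrict the agent's knowledge of $z$.

**Definition 2.** A *$(K,N)$-controller* consists of a nondecreasing *clock* $\kappa:\mathbb N\to\{1,\dots,K\}$, an initial *mode* $\xi_0\in\{0,\dots,N-1\}$, and a map $\phi$ that generates the action and the next mode by
$$(U_t,\xi_{t+1})=\phi(\kappa(t),S_t,\xi_t),\qquad \xi_{t+1}\in\{0,\dots,N-1\}.$$

**Problem 1.** Determine $\mathcal L(K,N,\gamma)$, defined as the supremum, over all systems satisfying Assumption 1 and all their information states, of the infimum loss of a $(K,N)$-controller.

**Remark 1.** The clock partitions the range of $z$ into at most $K$ intervals. This partition may be tailored to the system, but it is the same for all $s\in\mathcal S$. The modes count only the storage used in addition to $S_t$. For the observable-cost information states of [1, Section IV], a $(1,1)$-controller is optimal.

## III. Control with a Coarse Clock

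Our controller applies the optimal law of a *virtual time* $\tau_t\le t$. We first show that a lagging virtual time preserves the DP inequality. We then bound the cost of revising the virtual time. For $\tau\in\mathbb N$, write $\Lambda_\tau(s):=\Lambda(s,\gamma^\tau)$.

**Lemma 1.** *For all $s$ and $\tau$, we have $0\le\Lambda_{\tau+1}(s)\le\Lambda_\tau(s)\le\Lambda_{\tau+1}(s)+1$.*

*Proof.* Consider three properties of a function $f(s,z)$: it is nonnegative, it is nondecreasing in $z$, and $z(f(s,z)-H)$ is nonincreasing in $z$. The zero function has all three. The operator $\mathcal T$ preserves the first two because $\sup_{c,s'}\rho=0$. It preserves the third because $H=1+\gamma H$ gives
$$z([\mathcal Tf](s,z)-H)=\min_u\sup_{c,s'}\big(z(c-1)+\gamma z(f(s',\gamma z)-H)+\rho(c,s'\,|\,s,u)\big).$$
Hence $\Lambda$ has all three properties. The first two give the first two inequalities. The third gives $\Lambda_\tau-H\le\gamma(\Lambda_{\tau+1}-H)$, so $\Lambda_\tau\le1+\gamma\Lambda_{\tau+1}$. ∎

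**Lemma 2.** *Let $\tau\le t$, $s_t=\sigma_t(m_t)$ and $u_t=\pi^*(s_t,\gamma^\tau)$. For every feasible next history $m_{t+1}$,*
$$\bar a(m_{t+1})+\gamma^{t+1}\Lambda_{\tau+1}(s_{t+1})\le\bar a(m_t)+\gamma^t\Lambda_\tau(s_t).$$

*Proof.* Take $(a,c)\in[[A_t,C_t\,|\,m_{t+1}]]$ and write $\rho$ for $\rho(c,s_{t+1}\,|\,s_t,u_t)$. By (2) and $\rho\le0$, we have $a-\bar a(m_t)\le\rho\le\gamma^{t-\tau}\rho$. Thus
$$a+\gamma^tc+\gamma^{t+1}\Lambda_{\tau+1}(s_{t+1})\le\bar a(m_t)+\gamma^t\big(c+\gamma\Lambda_{\tau+1}(s_{t+1})+\rho\gamma^{-\tau}\big).$$
The last bracket is at most $\Lambda_\tau(s_t)$ by the choice of $u_t$. Take the supremum over $(a,c)$. ∎

### A. Construction of the Controller

Let $K\ge3$, $N\ge2$ and $L:=\lfloor(K-1)/2\rfloor$, and fix an integer $1\le w\le N-1$. Define
$$b_0:=LN,\qquad \Delta_k:=\Big\lceil\frac{2H}{L-k}\Big\rceil,\qquad b_{k+1}:=b_k+\Delta_k\qquad(0\le k<L).$$
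We call $[b_k,b_{k+1})$ *block $k$*. The clock has $2L+1\le K$ levels: $L$ initial intervals of length $N$, the $L$ blocks, and $[b_L,\infty)$.

For $t<b_L$, the action is $\pi^*(s_t,\gamma^{\tau_t})$, with $\tau_t$ defined below. From time $b_L$ on, the action is arbitrary. For $t<b_0$, the mode is $t\bmod N$. The controller then knows $t$ and uses $\tau_t=t$.

During the blocks, each unit of virtual time has a price. For an integer $i$ in block $j$ and for $j\le k\le L$, let
$$\mu_k(i):=\max\Big\{0,\,1-\frac{k-j}{w}\Big\},\qquad G_k(\tau):=\sum_{i=b_0}^{\tau-1}\mu_k(i).$$
At a time $t$ in block $k$, let $j$ be the block containing $\tau_{t-1}$, with $j=0$ if $t=b_0$. We set
$$\tau_t:=\text{the largest minimizer of }\ \Lambda_\tau(s_t)+G_k(\tau)\ \text{ over }\tau\in\{b_j,\dots,b_k\}.\tag{4}$$
Thus $\tau_t\le t$, and the virtual time never returns to an earlier block.

**Lemma 3.** *This rule is implemented by a $(K,N)$-controller. Moreover, for $t$ in block $k$ and $\hat\tau_t:=\tau_{t-1}+1$, the time $\tau_t$ lies in one of the blocks $k-w+1,\dots,k$, and*
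$$\Lambda_{\tau_t}(s_t)+G_k(\tau_t)\le\Lambda_{\hat\tau_t}(s_t)+G_k(\hat\tau_t).\tag{5}$$

*Proof.* If $\tau_t$ lay in a block with index at most $k-w$, then $\tau_t<b_k$ and $\mu_k(\tau_t)=0$. By Lemma 1, $\tau_t+1$ would be a larger minimizer, which is impossible.

It follows that the index $j$ in (4) always belongs to $\{k-w,\dots,k\}$. The controller can therefore store $j\bmod(w+1)$ as its mode and recover $j$ from the clock. At time $b_0$ the mode is $0$, as required.

Finally, $b_j\le\hat\tau_t\le b_k+1$. If $\hat\tau_t\le b_k$, then (5) follows from (4). If $\hat\tau_t=b_k+1$, the candidate $b_k$ is at least as good as $\hat\tau_t$, by Lemma 1 and $\mu_k(b_k)=1$. ∎

### B. Performance Bound

**Theorem 1.** *Under Assumption 1, for every information state, every $\gamma\in(0,1)$ and all $K,N\ge1$, some $(K,N)$-controller has loss at most*
$$H\Big(\frac{11}{\sqrt K}+\frac2N\Big).$$

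*Proof.* The claim is trivial if $K\le121$ or $N=1$, so assume otherwise and use the controller above. Along any feasible history, define
$$P_{t,k}:=\bar a(m_t)+\gamma^t\big(\Lambda_{\hat\tau_t}(s_t)+G_k(\hat\tau_t)\big).$$
Let $z_k:=\gamma^{b_k}$ for $0\le k\le L$, and let $\Delta_i:=0$ for $i<0$. Repeated use of Lemma 2 gives $P_{b_0,0}\le\mathcal J^*$.

For $t$ in block $k$, Lemma 2, inequality (5) and $G_k\ge0$ give
$$P_{t+1,k}\le P_{t,k}+\gamma^{t+1}\mu_k(\tau_t).$$
Let $j$ be the block containing the last virtual time used during block $k$, and put $\mu:=1-(k-j)/w\in[1/w,1]$. The block index of $\tau_t$ never decreases, so $\mu_k(\tau_t)\le\mu$ throughout block $k$. The increase of $P$ within this block is therefore at most $z_k\Delta_k\mu$.

When $k$ is replaced by $k+1$, no price rises, and the prices in blocks $k-w+1,\dots,j-1$ fall by $1/w$. These $w\mu-1$ blocks precede the virtual time, and each has length at least $\Delta_{k-w}$. Hence
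$$\begin{aligned}P_{b_{k+1},k+1}-P_{b_k,k}&\le z_k\Delta_k\mu-z_{k+1}\Delta_{k-w}(\mu-1/w)\\&\le(z_k\Delta_k-z_{k+1}\Delta_{k-w})+z_{k+1}\Delta_k/w.\end{aligned}$$

We sum over $k=0,\dots,L-1$. We have $\sum_kz_{k+1}\Delta_k\le\sum_{t\ge b_0}\gamma^t=z_0H$, and Appendix A shows that
$$\sum_{k=0}^{L-1}(z_k\Delta_k-z_{k+1}\Delta_{k-w})\le z_0(w+1)\Big(1+\frac{6H}L\Big),\qquad z_L\le\frac{z_0}L.\tag{6}$$
The total cost is at most $P_{b_L,L}+z_LH$. The loss is therefore at most
$$z_0\Big[\frac Hw+(w+1)\Big(1+\frac{6H}L\Big)+\frac HL\Big].\tag{7}$$

Since $z_0\le\gamma^L\le\min\{1,H/L\}$, this is at most $H(1/w+7w/L+8/L)$. The choice $w=\min\{N-1,\lceil\sqrt{L/7}\rceil\}$ bounds it by $H(2/N+2\sqrt{7/L}+15/L)$. For $K\ge122$ we have $L\ge0.49K$, so $2\sqrt{7/L}+15/L\le11/\sqrt K$. ∎

**Remark 2.** Theorem 1 cannot be tight when $KN/H\to\infty$. Indeed, $\sqrt{z_0}\le e^{-L/(2H)}\le2H/L$. For $K\ge122$ and $N\ge2$, (7) thus improves Theorem 1 by the factor $2\gamma^{LN/2}$. In the remaining cases $K^{-1/2}+N^{-1}\ge1/11$, while counting exactly up to time $KN$ gives loss at most $\gamma^{KN}H$.

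## IV. A System with One Hidden Bit

Throughout this section, assume $H\ge1200KN$. We first analyze a game with real-valued moves. We then round it to obtain a finite system.

### A. The Contract Game

A *contract* is a point $x\in[0,1]^2$. It represents an obligation to pay $x^\beta$ at every future time, where $\beta\in\{0,1\}$ is a hidden bit. After a payment $c\in[0,1]$, the equivalent remaining obligation is the *successor* $(x-\delta c\mathbf 1)/\gamma$.

A *menu* is specified by two contracts $x',x''$, called its ends, and by one of two kinds. Its entries are $(1-\lambda_u)x'+\lambda_ux''$ for $u=1,\dots,2N$, where:

- for a *pair*, $\lambda_1=0$ and $\lambda_u=1$ for $u>1$;
- for a *ladder*, $\lambda_u=(\gamma^{-u}-\gamma^{-1})/(\gamma^{-2N}-\gamma^{-1})$.

A *move* consists of a payment and a menu. It is *legal at $x$* if the menu contains the successor of $x$ under that payment. It is *forced* if every entry equals that successor.

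At time $0$, the agent sees a fixed move $y^\circ$ with payment $0$, all of whose entries equal $x^\circ:=(0.4,0.6)$. Thus $x_0=x^\circ$. At each time $t\ge1$, an adversary shows a move that is legal at $x_{t-1}$, with payment $c_{t-1}$. The agent's action $u\in\{1,\dots,2N\}$ selects the entry $x_t$.

Fix a $(K,N)$-controller that reads the moves. A *play* of length $t$ is a sequence of $t$ legal moves against it. The *position* of the play is $(x_t,\xi_{t+1})$. Its total payment and its *exposure* are
$$a_t:=\delta\sum_{i<t}\gamma^ic_i,\qquad e_t:=a_t\mathbf 1+\gamma^tx_t-x^\circ.\tag{8}$$
Selecting the successor leaves the exposure unchanged, so an agent with perfect recall can keep $e_t=0$. For our fixed controller, we will bound from below
$$E:=\sup_{\text{plays}}\ \max\{e_t^0,e_t^1\}\ge0.$$

Let $n:=\lfloor H/(600K)\rfloor$, $\nu:=n\delta$ and $T:=60Kn$. Then
$$n\ge2N,\qquad\frac1{900K}\le\nu\le\frac1{600K},\qquad\gamma^T\ge1-T\delta\ge0.9.$$
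Summing a geometric series gives, for every integer $j$ with $|j|\le T$,
$$0.9\,|j|\delta\le|1-\gamma^j|\le|j|\delta/0.9.\tag{9}$$

Divide the times $1,\dots,T$ into $2K$ *epochs* of length $30n$. An epoch is *quiet* if the clock is constant on it. At least $K$ epochs are quiet. Within a quiet epoch, the controller's response depends only on its mode and on the move.

A play is *tame* if its length $t$ is at most $T$ and $\|e_t\|\le0.05$. Since $0\le a_t\le0.1$, (8) then gives $x_t\in[0.25,0.73]^2$. In particular, a forced move with any payment is available after a tame play.

### B. A Controller That Cannot Count

Given a contract $x$ and a *price* $p\in[0,1]$, consider the move with payment $c=\langle x\rangle_p$ and ladder entries
$$x(u)=c\mathbf 1+\gamma^{-u}(x-c\mathbf 1),\qquad u=1,\dots,2N.$$
After a tame play, these entries lie in $[0,1]^2$, because $\|x(u)-x\|\le\gamma^{-2N}-1<0.002$. The successor of $x(u)$ is $x(u+1)$. The move is therefore legal at $x=x(0)$ and at every $x(u)$ with $u<2N$.

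The *$p$-pump* repeats this move until the controller selects $u=2N$. It then starts a new ladder from the selected contract, at the same price. All contracts in a pump have the same value $\langle\cdot\rangle_p=c$, so the pump preserves $\langle e\rangle_p$.

To preserve $d(e)$ as well, the controller would have to spend $2N$ moves on each ladder. With only $N$ modes, it must leave too early or remain until the clock changes.

**Lemma 4.** *Start a $p$-pump at the beginning of a quiet epoch, from a play with $\|e\|\le0.03$. One of the following holds, and all the plays involved are tame.*

**a)** *After at most $2n$ moves, $d(e)$ has increased by an amount in $[0.1\nu,0.6\nu]$.*

**b)** *The pump can be run for $6n$ moves. After $4n$ moves, $d(e)$ has decreased by an amount in $[0.1\nu,1.2\nu]$. For some integer $n'\in[n,2n]$, the positions after $4n-n'$, $4n$ and $4n+n'$ moves coincide.*

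*Proof.* After $i$ moves, the quantity $d(e_t)+0.2=\gamma^td(x_t)$ has been multiplied by $\gamma^{-\ell_i}$ for an integer $\ell_i\ge-i$, with $\ell_0=0$. If a ladder starts after move $i$ and the controller selects $u$ at its $r$-th showing, then
$$\ell_{i+r}=\ell_i+u-r.\tag{10}$$
Initially $d(e)+0.2\in[0.14,0.26]$. By (9), as long as $|\ell_i|\le6n$, the change in $d(e)$ has the sign of $\ell_i$ and magnitude between $0.1|\ell_i|\delta$ and $0.3|\ell_i|\delta$. By (1), each coordinate of $e$ then changes by at most $1.8\nu\le0.003$, so the play remains tame.

While one move is repeated, the mode evolves under a fixed map of an $N$-element set. Every mode on its orbit occurs among the first $N$ terms. Thus either the ladder ends within $N$ showings, or it does not end during the epoch. In the second case we call it *stuck*. Its positions are then periodic from the $N$-th showing on, with period at most $N$.

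A ladder that ends after $r\le N$ showings raises $\ell$ by $2N-r$, which lies in $[r,n]$. Consequently $\ell_i\ge i$ whenever a ladder starts or ends after move $i$. Run the pump until a ladder ends with $\ell_i\ge n$, or until one is stuck.

In the first case, $n\le\ell_i\le2n$ and $i\le\ell_i$. This gives a).

In the second case, the stuck ladder starts after a move $i$ with $i\le\ell_i<n$. Equation (10) gives $-4n\le\ell_{4n}\le-n$. The positions are periodic from move $i+N\le2n$ on, so we may take $n'$ to be any multiple of the period in $[n,2n]$. This gives b).

In both cases $-6n\le\ell\le2n$ throughout, which justifies the use of tameness. ∎

### C. Lower Bounds in the Contract Game

Lemma 4 forces $d(e)$ to change in every quiet epoch. By adapting the price, the adversary gains from a change in either direction.

**Lemma 5.** $E\ge10^{-6}K^{-1/2}$.

*Proof.* Let $\alpha:=1/(200\sqrt K)$. We may assume $E<3\alpha/32$, since otherwise the claim holds. Define $F(e):=\langle e\rangle_{1/2}+d(e)^2/(2\alpha)$, so that
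$$\max\{e^0,e^1\}=F(e)+\frac{|d(e)|}2\Big(1-\frac{|d(e)|}\alpha\Big).\tag{11}$$
We build a play with $F\ge0$ and $|d(e)|<\alpha/4$ at every epoch boundary. These conditions hold at time $0$. By (11) and the bound on $E$, they imply $\|e\|\le\alpha/4\le0.03$.

In an epoch that is not quiet, use forced moves. In a quiet epoch starting with $d(e)=d$, run the pump at price $p=1/2+d/\alpha$. Stop it at the time given by Lemma 4a), or after $4n$ moves in case b). Complete the epoch with forced moves.

The resulting change $D$ in $d(e)$ satisfies $0.1\nu\le|D|\le1.2\nu\le\alpha/2$. Since $\langle e\rangle_p$ is preserved, (1) shows that $\langle e\rangle_{1/2}$ changes by $-dD/\alpha$. Therefore $F$ increases by exactly $D^2/(2\alpha)$.

The new value of $|d(e)|$ is less than $3\alpha/4$. If it were at least $\alpha/4$, then (11) would give $E\ge3\alpha/32$. Both conditions are thus maintained.

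There are at least $K$ quiet epochs, so at time $T$, (11) yields
$$E\ge F\ge\frac{K(0.1\nu)^2}{2\alpha}\ge\frac{100K^{3/2}}{(9000K)^2}\ge\frac{10^{-6}}{\sqrt K}.\qquad∎$$

For the second bound, we follow $2N$ plays that weight the two coordinates of the exposure differently. Whenever two of them reach the same mode, the controller can be made to confuse them.

**Lemma 6.** $E\ge10^{-6}N^{-1}$.

*Proof.* Let $\eta:=1/(40N)$ and
$$Q:=\{1/4+10\eta i:0\le i<2N\}\subset[1/4,3/4].$$
We may assume $E\le\eta/100$. Any play with $\langle e\rangle_q\ge0$ for some $q\in Q$ then has $\|e\|\le3E\le0.03$.

*Step 1: Balanced plays.* Call a play of length $t$ *balanced* if $a_t=(1-\gamma^t)/2$. Suppose that a tame play of length $t_2$ has a balanced prefix of length $t_1$. Its total payment differs from the balanced value by at most $(t_2-t_1)\delta/2$.

Forced moves with a constant payment $c$ up to time $t_3\le T$ change this difference by $(c-1/2)(\gamma^{t_2}-\gamma^{t_3})$. Here $\gamma^{t_2}-\gamma^{t_3}\ge0.9(t_3-t_2)\delta$. The play can therefore be balanced at time $t_3$, with unchanged exposure, whenever
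$$0.9(t_3-t_2)\ge t_2-t_1.\tag{12}$$

At each epoch boundary we keep, for every $q\in Q$, a balanced play of that length with *score* $\Phi_q:=\langle e\rangle_q\ge0$. All scores start at zero. Forced moves with payment $1/2$ preserve both balance and score.

Consider a quiet epoch that starts after time $t$. Call $q$ *improvable* if some balanced play of length $t+30n$ has $\langle e\rangle_q\ge\Phi_q+0.1\eta\nu$. This play need not extend the one kept for $q$. We claim that at most $N$ elements of $Q$ fail to be improvable.

*Step 2: Reference plays.* Let $q$ fail to be improvable. Extend its play by the pump at price $q-\eta$. By (1), the score changes by $\eta$ times the change in $d(e)$. Case a) of Lemma 4, followed by balancing, would make $q$ improvable. Hence case b) holds.

Run the pump for $4n$ moves. By (12), we can append $5n$ forced moves so that the play is balanced at time $t^*:=t+9n$. Call this the *reference play* of $q$. Denote its position by $(x_q,\xi_q)$ and its exposure by $e_q$. Its total payment $a^*=(1-\gamma^{t^*})/2$ does not depend on $q$, and
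$$|\langle e_q\rangle_{q-\eta}|\le3E,\qquad\Phi_q-1.2\eta\nu\le\langle e_q\rangle_q\le E.\tag{13}$$

For $j=\pm n'$, with $n'$ from Lemma 4b), run the pump for $4n+j$ moves instead, and append the same forced moves. This *shifted play* is legal and reaches the same position $(x_q,\xi_q)$, at time $t^*+j$. It also has the same value of $\langle e\rangle_{q-\eta}$ as the reference play. By (8), its total payment is
$$a^*+\gamma^{t^*}(1-\gamma^j)\langle x_q\rangle_{q-\eta}.\tag{14}$$

*Step 3: Confusing two plays.* Suppose that more than $N$ elements fail to be improvable. Then two of them, $q\ne q'$, have $\xi_q=\xi_{q'}$. Fix a move with payment $1/2$ whose menu is a pair consisting of the successors of $x_q$ and $x_{q'}$. This move is legal after all their shifted plays, and the controller responds identically after each. Name the two elements so that it selects the successor of $x_q$.

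Append this move to a shifted play of $q'$, with shift $j$. The new exposure is $e=a\mathbf 1+\gamma^{t^*+j}x_q-x^\circ$, where $a$ is given by (14) for $q'$. Therefore
$$\langle e\rangle_q=\langle e_q\rangle_q+(1-\gamma^j)\,\Theta,\qquad\Theta:=\gamma^{t^*}\big(\langle x_{q'}\rangle_{q'-\eta}-\langle x_q\rangle_q\big).$$
The two reference plays have the same total payment, so (8) gives
$$\Theta=0.2(q'-\eta-q)+\langle e_{q'}\rangle_{q'-\eta}-\langle e_q\rangle_q.$$
Since $|q-q'|\ge10\eta$, (13) implies
$$|\Theta|\ge1.8\eta-4E-1.2\eta\nu\ge1.7\eta.$$

Choose $j$ with the sign of $\Theta$. As $|j|\ge n$, (9) and (13) give
$$\langle e\rangle_q\ge\Phi_q-1.2\eta\nu+0.9\cdot1.7\,\eta\nu\ge\Phi_q+0.1\eta\nu.$$
In particular, the new play is tame. It has length at most $t+12n$ and a balanced prefix of length $t$. By (12), it can be balanced at time $t+30n$. Thus $q$ is improvable, a contradiction. This proves the claim.

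*Step 4: Summation.* After each quiet epoch, replace the play of every improvable $q$ by an improved one. In all other cases, extend the current play by forced moves with payment $1/2$. Each quiet epoch raises $\sum_q\Phi_q$ by at least $0.1N\eta\nu$, and every score is at most $E$. Hence $2NE\ge0.1KN\eta\nu$, and
$$E\ge0.05\,\eta K\nu\ge\frac1{720000N}.\qquad∎$$

### D. The Finite System

Let $R$ be the least multiple of $10$ with $R\ge10^7H^2$. A *grid move* is a move whose payment and whose four end coordinates are multiples of $1/R$. It is *admissible at $x$* if its payment $c$ and some entry $x^+$ satisfy
$$\|\delta c\mathbf 1+\gamma x^+-x\|\le2/R.\tag{15}$$
Let $t_0$ be the least integer with $\zeta:=\gamma^{t_0}\le1/2$. Then $\zeta\ge0.49$. Put $c^\circ:=0.2\zeta/(1-\zeta)$.

The action set is $\{1,\dots,2N\}$. Each disturbance consists of a bit and a proposal, which is either a grid move or the instruction to stop. Only the bit of $W_0$ is used, and we denote it by $\beta$. The system has three phases.

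*1) Hidden costs:* For $t<t_0$, we have $Y_t=t$ and $C_t=(1-\beta)c^\circ$. Then $Y_{t_0}=y^\circ$.

*2) Contracts:* If $Y_t$ is a move, then $U_t$ selects an entry $x$ of its menu. If $W_t$ proposes a grid move admissible at $x$, then $C_t$ is its payment and $Y_{t+1}$ is that move. Otherwise, $C_t=x^\beta$ and $Y_{t+1}=(\text{stop},x^\beta)$.

*3) Settlement:* If $Y_t=(\text{stop},c)$, then $C_t=c$ and $Y_{t+1}=Y_t$.

**Theorem 2.** *Let $H\ge1200KN$. The system above depends only on $\gamma$ and $N$ and satisfies Assumption 1. It has $2N$ actions and $O(H^{10})$ observation and disturbance values, and $S_t=Y_t$ is an information state. Every $(K,N)$-controller for this information state has loss at least*
$$10^{-7}H\Big(\frac1{\sqrt K}+\frac1N\Big).$$

*Proof.* There are $2(R+1)^5$ grid moves, $O(NR^4)$ settlement observations, and $t_0=O(H)$ initial observations. Appendix B verifies Definition 1.

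Apply (8) to the contract phase, counting time from $t_0$. The hidden costs total $0.2(1-\beta)\zeta H$. If the system stops at time $t_0+t$, its total discounted cost is therefore
$$\zeta H\big(0.2(1-\beta)+a_t+\gamma^tx_t^\beta\big)=\zeta H\,(0.6+e_t^\beta).\tag{16}$$
If it has not stopped, (16) bounds its accrued cost from above.

An agent with perfect recall can always select an entry satisfying (15). This gives $\|e_{t+1}-e_t\|\le2\gamma^t/R$, and hence
$$\mathcal J^*\le\zeta H(0.6+2H/R).$$

Now take any $(K,N)$-controller $\boldsymbol g$. Its mode at time $t_0$ does not depend on the disturbances. It induces a $(K,N)$-controller for the contract game, which starts in that mode, uses the clock $\kappa(t_0+\cdot)$, and rounds each move down to a grid move before responding. Lemmas 5 and 6 apply to this controller and give $E\ge5\cdot10^{-7}(K^{-1/2}+N^{-1})$.

Rounding changes every payment and every entry by at most $1/R$. Each play of the game thus rounds to a sequence of admissible moves, on which $\boldsymbol g$ takes the same actions. By (8), the two exposures differ by at most $1/R$. The disturbances can produce this sequence with either value of $\beta$ and then stop. By (16),
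$$\mathcal J(\boldsymbol g)\ge\zeta H(0.6+E-1/R).$$
Since $3H/R\le10^{-9}/N$, the loss is at least $0.49H(E-10^{-9}/N)$, which proves the claim. ∎

Theorems 1 and 2 together answer Problem 1 up to constants when $KN\le H/1200$.

**Corollary 1.** *Under Assumption 1, the following hold.*

**a)** *If $KN\le H/1200$, then*
$$10^{-7}\le\frac{\mathcal L(K,N,\gamma)}{H(K^{-1/2}+N^{-1})}\le11.$$

**b)** *Let $\epsilon\in(0,1)$. If $K\ge484\epsilon^{-2}$ and $N\ge4\epsilon^{-1}$, then $\mathcal L(K,N,\gamma)\le\epsilon H$ for all $\gamma$. Conversely, this guarantee for all $\gamma$ requires both $K\ge10^{-14}\epsilon^{-2}$ and $N\ge10^{-7}\epsilon^{-1}$.*

**c)** *For every $H\ge1200$, there is a system with two actions and a finite information state with the following property. If a law $\pi(s,z)$ depends on $z$ only through a partition of $(0,1]$ into at most $H/1200$ intervals, common to all $s$, then $U_t=\pi(S_t,\gamma^t)$ has loss at least $10^{-7}H$.*

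*Proof.* Part a) and the sufficiency in b) are immediate from the two theorems. For the converse in b), choose $\gamma$ with $H\ge1200KN$. Part c) is Theorem 2 with $N=1$. ∎

**Remark 3.** In Theorem 2, the controller reads the raw observation, so the loss does not come from a poor compression of the measurements. All costs from time $t_0$ on appear in the observations. Revealing the single bit $\beta$ would make every cost observable, and a law independent of $z$ would then be optimal by [1, Section IV].

## V. Conclusions

We determined how coarsely the cumulative discount in the DP of [1] can be resolved. For finite action sets, costs in $[0,1]$ and deterministic controllers with $KN\le H/1200$, the worst-case loss is of order $H(K^{-1/2}+N^{-1})$. A grid of fixed size on $z$ does not give a small relative loss uniformly in $\gamma$, and neither does a memory of fixed size. Together they do, with sizes that depend only on the desired accuracy.

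The lower bound is a worst case over systems whose size grows with $H$, so a particular system may admit a much simpler controller. The sharp constants, the dependence on the number of information states, and the corresponding rates for risk-sensitive control are not settled here.

## Appendix A - Proof that the Block Lengths Satisfy (6)

For $0\le k<L$, we have
$$\gamma^{\Delta_k}\le e^{-2/(L-k)}\le\Big(\frac{L-k}{L-k+1}\Big)^2.$$
Multiplying these inequalities gives
$$z_k\le z_0\Big(\frac{L-k+1}{L+1}\Big)^2\qquad(0\le k\le L).\tag{17}$$
In particular, $z_L\le z_0/L$.

Set $z_i:=0$ for $i>L$. After reindexing, the sum in (6) equals
$$\sum_{k=0}^{L-1}\Delta_k(z_k-z_{k+w+1})=\sum_{k=0}^{L-1}\Delta_k\sum_{i=k}^{k+w}(z_i-z_{i+1}).$$
The lengths $\Delta_k$ are nondecreasing, and each index $i$ occurs at most $w+1$ times. The sum is therefore at most $(w+1)\Sigma$, where
$$\Sigma:=\sum_{i=0}^L\Delta_{\min\{i,L-1\}}(z_i-z_{i+1}).$$
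Using $\Delta_i\le1+2H/(L-i)$ and summing by parts,
$$\Sigma\le z_0+2H\Big(\frac{z_0}L+\sum_{i=1}^{L-1}\frac{z_i}{(L-i)(L-i+1)}\Big).$$
By (17), each term of the last sum is at most $2z_0/(L+1)^2$. Hence $\Sigma\le z_0(1+6H/L)$. ∎

## Appendix B - Proof that the Observation Is an Information State

For the system of Section IV-D, we show that the left side of (2) depends on $t$ and $m_t$ only through $y_t$. It equals $-\infty$ at every infeasible outcome $(c,y')$. In each phase, the set of feasible outcomes is determined by $(y_t,u)$.

*1) Hidden costs:* Here $y_t=t$ and both bits are feasible. The outcome with cost $c^\circ$ has value $0$. The outcome with cost $0$ has value $-c^\circ\sum_{i<y_t}\gamma^i$.

*2) Contracts:* Both bits remain feasible, because admissibility does not depend on $\beta$. The history determines all costs incurred since $t_0$. The accrued cost thus equals $\bar a(m_t)$ if $\beta=0$, and $\bar a(m_t)-0.2\zeta H$ if $\beta=1$. An outcome has value $0$ if it is possible under $\beta=0$, and value $-0.2\zeta H$ if it is possible only under $\beta=1$. Both conditions are determined by $(y_t,u)$.

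*3) Settlement:* There is one feasible outcome, and it has value $0$.

These values define a time-invariant function $\rho$ satisfying Definition 1. ∎
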